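# Generalized Linear Problems Are Least Squares Problems up to a Sparse Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian covariates, the minimizer of a generalized linear risk is a multiple of the ordinary least squares (OLS) vector. Erdogdu, Bayati and Dicker showed that this remains approximately true when the whitened covariates are essentially independent and the coefficients are well-spread. We determine what survives when both assumptions are dropped. Every log-concave design in $\mathbb R^p$ has a dictionary of $O(p/\epsilon^4)$ directions such that, for every loss and every response, the minimizer is a multiple of the OLS vector plus a combination of $O(1/\epsilon^4)$ of these directions, up to an error of order $\epsilon$. All normalized discrepancies lie in one set of Gaussian width $O(\sqrt{\log p})$, which is the width of the $\ell_1$ ball. The dependence on $p$ is optimal. A dictionary of linear size also exists for every design satisfying a Poincaré inequality. For arbitrary designs, we prove that proportionality holds uniformly over all coefficient vectors, in the sup-norm of a random basis, if and only if quadratic forms of the covariates concentrate. We apply these results to regularized problems, support vector machines and the bias of scaled least squares.

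## 1 Introduction

A generalized linear problem asks for the minimizer $\beta^{\rm pop}$ of
$$R(\beta)=\mathbb E\big[\Psi(\langle x,\beta\rangle)-y\langle x,\beta\rangle\big],\qquad \beta\in\mathbb R^p. \tag{1.1}$$
Logistic regression, Poisson regression and classification with canonical proper losses are examples. Let $\beta^{\rm ols}=\mathbb E[xx^T]^{-1}\mathbb E[xy]$. If $x$ is centered Gaussian, Stein's lemma gives
$$\beta^{\rm pop}=c_\Psi\,\beta^{\rm ols},\qquad c_\Psi=1/\mathbb E\,\Psi''(\langle x,\beta^{\rm pop}\rangle), \tag{1.2}$$
whatever the law of $y$ given $x$.

Erdogdu, Bayati and Dicker [EBD16] turned this identity into a fast method, scaled least squares (SLS), and studied how far it extends beyond Gaussian designs. They proved a sup-norm error bound of order $1/p$ under two main hypotheses. The whitened covariates satisfy conditional moment identities modeled on independence, and no coordinate of $\beta^{\rm pop}$ is large.

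Both hypotheses refer to a coordinate system. A general design, such as the uniform law on a convex body, comes with no preferred coordinates, and (1.2) can fail by a constant amount. We show that the design itself supplies a replacement for the coordinates, and that the failure of (1.2) is sparse with respect to it.

The results are as follows.

1. For every log-concave design, every loss and every response,
$$\beta^{\rm pop}=c_\Psi\beta^{\rm ols}+\big(\text{a combination of }O(\epsilon^{-4})\text{ atoms}\big)+O(\epsilon).$$
The atoms come from a list of $O(p\epsilon^{-4})$ vectors determined by the design alone. No spread condition is imposed on $\beta^{\rm pop}$. The same holds for Lipschitz images of Gaussian vectors.

2. For these designs, the normalized discrepancies form a set of Gaussian width $O(\sqrt{\log p})$. The width and the dictionary size have the optimal order in $p$.

3. Every design with a bounded Poincaré constant has a dictionary of $O_\epsilon(p)$ atoms, of which each problem needs $O_\epsilon(1)$.

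4. Assuming only second moments, the discrepancies have width $o(\sqrt p)$ if and only if quadratic forms of $x$ concentrate.

5. We obtain corresponding relations for convex penalties and support vector machines, two directions proposed in [EBD16]. Given the dictionary, the bias of SLS can be corrected from a number of covariate vectors that is logarithmic in $p$.

Section 2 fixes notation, and Section 3 treats independent covariates as a model case. Section 4 describes the corrected estimator. Section 5 contains the main theorems, Section 6 treats support vector machines, and Section 7 lists what remains open. Proofs are in the appendix.

### 1.1 Related work

Relation (1.2) is due to Brillinger [Br82]. Li and Duan [LD89] extended it to designs with linear conditional means, and Plan and Vershynin [PV16] used it in high dimensions. Linearity in every direction forces elliptical symmetry [Ea86].

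Two kinds of approximate results are known. The first treats independent coordinates and spread-out coefficients [ALPV14, EBD16, GW19]. The second, begun by Hall and Li [HL93] and developed in [Le13, SL18], allows dependence but applies to most directions in the sense of Haar measure. Sharp central limit theorems for log-concave measures, such as [Kl26], likewise concern typical directions. These results do not describe the error in the exceptional directions of a dependent design. Our theorems hold in every direction.

For log-concave designs we use the Stein kernel of the moment map [CK15, Kl14, Fa19]. We need Letwin's estimates for it [Let26] (see also [ChK26]) and the operator bound of [MM26]. These are recent preprints, and Lemma B.1 states what we take from them. Theorems 5.1(b), 5.4 and 5.5 do not depend on them. Inequality (A.2), which we prove for completeness, is of the kind obtained by Liu [Liu26]. Appell polynomials and cumulant bounds appear in proofs of the Kannan–Lovász–Simonovits conjecture [BKL26, BK26].

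Two further devices are borrowed. The reweighting in Lemma A.1 is modeled on the "pretty good measurement" of quantum information [BaK02]. The Gaussian shift in the proof of Theorem 5.5 comes from the dual Sudakov inequality [LT91] and Latała's work on chaoses [La06].

## 2 Preliminaries and notation

We take $p\ge2$ and assume that $x$ is *isotropic*: $\mathbb Ex=0$ and $\mathbb Exx^T=I$. A centered design with covariance $\Sigma\succ0$ reduces to this case on replacing $x$ by $\Sigma^{-1/2}x$ and $\beta$ by $\Sigma^{1/2}\beta$. Euclidean bounds then become bounds in prediction norm. We often use Bessel's inequality, $\|\mathbb E[xh]\|_2^2\le\mathbb E|h|^2$.

The *Stein remainder* of $f:\mathbb R^p\to\mathbb R$ is
$$r(f)=\mathbb E[xf(x)]-\mathbb E\nabla f(x).$$
For $f=g(\langle\cdot,\beta\rangle)$ we write $r(\beta,g)$. The remainder vanishes if $f$ is affine or $x$ is Gaussian.

We assume that $\Psi'$ is locally Lipschitz, and $C^1$ if $x$ has no density. Evaluated at $\langle x,\beta^{\rm pop}\rangle$, both $\Psi'$ and $\Psi''$ are assumed square integrable, with $\mathbb E\Psi''>0$. We use optimality only through the normal equations $\beta^{\rm ols}=\mathbb E[x\Psi'(\langle x,\beta^{\rm pop}\rangle)]$, which we assume hold. They read
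$$\beta^{\rm pop}=c_\Psi\big(\beta^{\rm ols}-r(\beta^{\rm pop},\Psi')\big). \tag{2.1}$$

The letters $G,Z$ denote standard Gaussian vectors. The Gaussian width of a set is $w(K)=\mathbb E\sup_{z\in K}\langle G,z\rangle$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, $\|\alpha\|_0$ for the number of nonzero entries, and $\operatorname{sd}$ for standard deviation. Unless stated otherwise, $c,C>0$ are absolute constants.

## 3 OLS gives the true minimizer up to a scalar factor and a sparse term

We begin with independent coordinates. The following is the zero-bias calculation of [EBD16], with the coordinatewise errors summed.

**Proposition 3.1.** *If $x$ has independent coordinates with $\mathbb E|x_j|^3\le\kappa$, and $|g''|\le1$, then $\|r(\beta,g)\|_1\le\frac32\kappa\|\beta\|_2^2$.*

*Proof.* Let $t=\langle x,\beta\rangle$, and let $x_j^*$ be independent of $x$ with the zero-bias law of $x_j$ [GR97]. Then $\mathbb E[x_jg(t)]=\beta_j\mathbb Eg'(t+\beta_j(x_j^*-x_j))$. Since $\mathbb E|x_j^*|=\frac12\mathbb E|x_j|^3$, the $j$-th entry of the remainder is at most $\beta_j^2\,\mathbb E|x_j^*-x_j|\le\frac32\kappa\beta_j^2$ in absolute value. ∎

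The remainder is thus bounded in $\ell_1$ for every $\beta$, so it is close to a sparse vector. Sub-Gaussian tails alone give nothing of this kind. Let $J=\operatorname{diag}(I_{p/2},-I_{p/2})$, and let $x$ be an equal mixture of the two laws $N(0,I\pm J/2)$. For $g(t)=t^3$,
$$r(\beta,g)=\tfrac34(\beta^TJ\beta)\,J\beta .$$
As $\beta$ ranges over the unit ball, these vectors form a set of width of order $\sqrt p$.

The next definition records the properties of the $\ell_1$ ball that persist under dependence.

**Definition 1.** A symmetric compact convex subset $K$ of the Euclidean unit ball is *compressible* if the following hold.

- **(K1)** For each $\epsilon\in(0,1]$ there is a set $\mathcal D_\epsilon$ of at most $5p\epsilon^{-4}$ unit vectors such that every $z\in K$ has coefficients $\alpha$ with
$$\Big\|z-\sum_{v\in\mathcal D_\epsilon}\alpha_vv\Big\|_2\le\epsilon,\qquad\|\alpha\|_0\le17\epsilon^{-4},\qquad\|\alpha\|_1\le4/\epsilon .$$
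- **(K2)** $w(K)\le\sqrt{2\log(p^2+p)}$.

We call $\mathcal D_\epsilon$ a *dictionary* and its elements *atoms*.

### 3.1 Regularization

Let $P$ be a convex penalty, and let $\beta_P$ satisfy the first-order condition for minimizing $R+P$. Put $c_P=1/\mathbb E\Psi''(\langle x,\beta_P\rangle)$ and $r=r(\beta_P,\Psi')$. The condition is $0\in\beta_P/c_P+r-\beta^{\rm ols}+\partial P(\beta_P)$. Equivalently,
$$\beta_P=\arg\min_b\ \tfrac12\big\|b-c_P(\beta^{\rm ols}-r)\big\|_2^2+c_PP(b).$$
This is a penalized least squares problem whose target is shifted by a Stein remainder. Its solution is a 1-Lipschitz function of the target. Every approximation of $r$ below therefore carries over to ridge, lasso and constrained problems.

## 4 CSLS: Corrected Scaled Least Squares estimator

SLS searches along the line through the OLS vector. We enlarge that line by an $\ell_1$-bounded combination of atoms.

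> **Algorithm 1: Corrected Scaled Least Squares**
>
> **Input:** labeled data, a dictionary $\mathcal D_\epsilon$, a bound $M\ge1$, and $m$ further covariate vectors $x_1,\dots,x_m$.
>
> **Step 1.** Compute a least squares estimate $\hat\beta^{\rm ols}$ from the labeled data.
>
> **Step 2.** Minimize
> $$\hat R(\beta)=\frac1m\sum_{i=1}^m\Psi(\langle x_i,\beta\rangle)-\langle\hat\beta^{\rm ols},\beta\rangle$$
> over $\beta=a\hat\beta^{\rm ols}+\sum_{v\in\mathcal D_\epsilon}\alpha_vv$, subject to $0\le a\le M$, $\|\alpha\|_1\le28M^2/\epsilon$ and $\|\beta\|_2\le9M^2$.
>
> **Output:** a minimizer $\hat\beta^{\rm csls}$.

For convex $\Psi$, Step 2 is a convex program, and it sees the labels only through $\hat\beta^{\rm ols}$. Theorem 5.6 shows that $m$ can be logarithmic in $p$. The algorithm takes the covariance and the dictionary as known. Both depend only on the law of $x$, so they can be reused when the response or the loss changes.

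## 5 Theoretical results

Our main result is a form of Stein's lemma with a compressible remainder.

**Theorem 5.1.** *Let $x$ be isotropic. In each case below there is a compressible set $K$ that depends only on the design.*

*(a) If $x$ is log-concave, then every locally Lipschitz $f$ with $f(x)$ and $\nabla f(x)$ square integrable satisfies*
$$r(f)\in13\operatorname{tr}\big[\operatorname{Cov}(\nabla f(x))^{1/2}\big]\,K .$$

*(b) If $x=\Phi(Z)$ for a $\kappa$-Lipschitz map $\Phi$ on a Euclidean space of any dimension, then every $f\in C^2$ with bounded Hessian satisfies*
$$r(f)\in3\kappa^3\operatorname{tr}\big[(\mathbb E[(\nabla^2f(x))^2])^{1/2}\big]\,K .$$

If $f$ is a 1-Lipschitz function that depends on $k$ linear forms, the trace in (a) is at most $\sqrt k$. The theorem therefore also covers multi-index models. For a single index it gives the following.

**Corollary 5.2.** *Let $x$ be isotropic and log-concave. For a problem (1.1), put $t=\langle x,\beta^{\rm pop}\rangle$ and*
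$$\eta=13\,\frac{\operatorname{sd}(\Psi''(t))}{\mathbb E\Psi''(t)}\,\|\beta^{\rm pop}\|_2 .$$
*Then $\beta^{\rm pop}-c_\Psi\beta^{\rm ols}\in\eta K$. Moreover:*

*(i) $\beta^{\rm pop}$ is within $\eta\epsilon$ of $c_\Psi\beta^{\rm ols}$ plus a combination of at most $17\epsilon^{-4}$ atoms of $\mathcal D_\epsilon$.*

*(ii) Let $U$ be a Haar orthogonal matrix. With probability at least $1-1/p$, simultaneously for all losses and responses,*
$$\|U(\beta^{\rm pop}-c_\Psi\beta^{\rm ols})\|_\infty\le C\eta\sqrt{\log(p)/p}.$$

*(iii) If $|\langle\beta^{\rm pop},v\rangle|\le\frac14\epsilon^2\|\beta^{\rm pop}\|_2$ for all $v\in\mathcal D_\epsilon$, then $\|\beta^{\rm pop}-c_\Psi\beta^{\rm ols}\|_2\le\eta\epsilon$.*

Part (iii) says what "well-spread" should mean for a dependent design. Parts (i) and (ii) describe the minimizer even when it is not well-spread.

**Proposition 5.3.** *Let $K$ be any symmetric convex set for which the inclusion in Theorem 5.1(a) holds.*

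*(i) For the uniform law on the cube, $w(K)\ge c\sqrt{\log p}$. For $\epsilon\le c$, any set whose span approximates $K$ within $\epsilon$ has at least $3p/4$ elements.*

*(ii) There are log-concave designs in arbitrarily large dimension, and $\epsilon\asymp p^{-1/4}$, such that approximating $K$ within $\epsilon$ from any $N$ unit vectors requires $\|\alpha\|_1\ge c/(\epsilon\log 2N)$.*

By (ii), the bound on $\|\alpha\|_1$ in (K1) is optimal up to a logarithm. In particular, Proposition 3.1 does not extend verbatim to log-concave designs with any dictionary of polynomial size.

Dimension-free sparsity does not require convexity of the design.

**Theorem 5.4.** *For all $\kappa\ge1$ and $\epsilon>0$ there is $k=k(\kappa,\epsilon)$ with the following property. Suppose $x$ is isotropic and $\operatorname{Var}h(x)\le\kappa\,\mathbb E\|\nabla h(x)\|_2^2$ for all smooth $h$. Then there is a set of at most $kp$ unit vectors such that, whenever $\|\beta\|_2\le1$ and $|g''|\le1$, the vector $r(\beta,g)$ is within $\epsilon$ of a combination of them with $\|\alpha\|_0,\|\alpha\|_1\le k$.*

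We next drop all assumptions except isotropy. Define
$$\mathcal R=\{r(\beta,g):\|\beta\|_2\le1,\ g\in C^2,\ |g|,|g'|,|g''|\le1\},$$
$$\chi=\frac1p\sup_{A=A^T,\ \|A\|_{\rm op}\le1}\mathbb E|x^TAx-\operatorname{tr}A| .$$
Every element of $\mathcal R$ is the discrepancy $\beta^{\rm ols}-\beta^{\rm pop}/c_\Psi$ of a strongly convex problem: take $\Psi'(t)=2t+g(t)$ and $y=\Psi'(\langle x,\beta\rangle)$.

**Theorem 5.5.** *For any sequence of isotropic designs with $p\to\infty$, the following are equivalent:*

*(i) $\chi\to0$;*

*(ii) $w(\mathcal R)=o(\sqrt p)$;*

*(iii) $\sup_{r\in\mathcal R}\|Ur\|_\infty\to0$ in probability, where $U$ is Haar orthogonal.*

Condition (i) is the weak concentration of quadratic forms that characterizes the Marchenko–Pastur law for a design and its projections [Ya16]. Uniform proportionality thus holds for the same designs as that law.

Finally we bound the error of Algorithm 1.

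**Theorem 5.6.** *Let $x$ be isotropic and log-concave, with $\mathcal D_\epsilon$ as in Theorem 5.1(a). Assume $|\Psi'|\le1$, $0\le\Psi''\le1$ and $\max\{c_\Psi,\|\beta^{\rm pop}\|_2\}\le M$. Fix $\hat\beta^{\rm ols}$ with $\|\hat\beta^{\rm ols}-\beta^{\rm ols}\|_2\le\epsilon$. If $x_1,\dots,x_m$ are independent copies of $x$ and $m\ge\epsilon^{-4}\log(2p/\epsilon)$, then*
$$\mathbb ER(\hat\beta^{\rm csls})-R(\beta^{\rm pop})\le CM^2\epsilon .$$

## 6 Support Vector Machines

The hinge loss is not smooth and does not have the form (1.1). Theorem 5.1 still applies to it, because it allows functions of two indices. Let $y\in\{\pm1\}$ and $\lambda>0$. In whitened coordinates, define
$$\beta^{\rm svm}=\arg\min_\beta\ \mathbb E(1-y\langle x,\beta\rangle)_++\tfrac\lambda2\|\beta\|_2^2 .$$

**Corollary 6.1.** *Let $x$ be isotropic and log-concave. Suppose $\mathbb E[y\mid x]=g(\langle x,\theta\rangle)$, where $\|\theta\|_2=1$, $g$ is $L$-Lipschitz and $b_0=\mathbb Eg'(\langle x,\theta\rangle)\ne0$. Then $\beta^{\rm svm}$ is within $C'\sqrt\epsilon$ of a linear combination of $\beta^{\rm ols}$ and at most $17\epsilon^{-4}$ atoms of $\mathcal D_\epsilon$. The constant $C'$ depends only on $\lambda$, $L$ and $b_0$.*

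## 7 Discussion

The relation between generalized linear problems and least squares needs neither independence nor spread-out coefficients, provided a sparse correction is allowed. For log-concave designs, the dictionary size and the Gaussian width of that correction have the same order in $p$ as for the cube.

Three questions remain. Our dictionaries are defined by maximality, and we do not give an efficient procedure for learning them from unlabeled data. We do not know the optimal power of $\epsilon$ in the dictionary size or in the sparsity. Nor do we know whether $k(\kappa,\epsilon)$ in Theorem 5.4 can be polynomial in $1/\epsilon$.

## A Proof of Main Results

All our dictionaries come from the following lemma.

**Lemma A.1.** *Let $T$ be a bilinear map from $\mathbb R^p\times\mathbb R^p$ to a Hilbert space. Suppose that, for all vectors $v$ and matrices $B$,*
$$\text{(T1)}\ \ \sum_i\|T(e_i,v)\|^2\le\|v\|_2^2,\qquad\text{(T2)}\ \ \Big\|\sum_{i,j}B_{ij}T(e_i,e_j)\Big\|\le\|B\|_F .$$
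*Let $\|u\|_T=\max_{\|v\|_2=1}\|T(u,v)\|$, and let $K$ be the compact convex set with support function $\|\cdot\|_T$. Then $K$ is compressible, and its dictionaries can be chosen so that*
$$\|u\|_T\le\max\Big\{\epsilon\|u\|_2,\ \frac4\epsilon\max_{v\in\mathcal D_\epsilon}|\langle u,v\rangle|\Big\}. \tag{A.1}$$

*Proof.* By (T2), $\|u\|_T\le\|u\|_2$, so $K$ lies in the unit ball.

*Step 1: a packing bound.* Let $u_1,\dots,u_N$ be unit vectors with $\|u_j\|_T\ge s>0$ and $|\langle u_j,u_k\rangle|\le s^2/2$ for $j\ne k$. We claim that $N\le4p/s^4$.

Choose unit vectors $v_j$ with $\|T(u_j,v_j)\|\ge s$. Put
$$\rho=\frac1N\sum_jv_jv_j^T,\qquad W=\rho+I/p,\qquad S=I\otimes W^{1/4}.$$
Regard $T$ as a linear map on $\mathbb R^p\otimes\mathbb R^p$, and let $\Gamma=T^*T$. By (T2), $0\preceq\Gamma\preceq I$. Applying (T1) to the eigenvectors of $W$ gives $\operatorname{tr}(\Gamma S^4)\le\operatorname{tr}W=2$. Hence
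$$\|S\Gamma S\|_F^2=\operatorname{tr}(\Gamma S^2\Gamma S^2)\le\operatorname{tr}(S^2\Gamma S^2)\le2 .$$
Let $q_j=u_j\otimes W^{-1/4}v_j$ and $Q=\frac1N\sum_jq_jq_j^T$. Then
$$\|Q\|_F^2=\frac1{N^2}\sum_{j,k}\langle u_j,u_k\rangle^2\langle v_j,W^{-1/2}v_k\rangle^2\le\frac pN+\frac{s^4}4\operatorname{tr}(\rho^2W^{-1})\le\frac pN+\frac{s^4}4 .$$
Here the terms with $j=k$ were bounded using $W\succeq I/p$. Since $Sq_j=u_j\otimes v_j$,
$$s^2\le\frac1N\sum_j\|T(u_j,v_j)\|^2=\operatorname{tr}(S\Gamma S\,Q).$$
Cauchy–Schwarz gives $s^4\le2p/N+s^4/2$, which proves the claim.

*Step 2: the dictionary.* For each $s=2^l\epsilon\le1$ with $l\ge0$, take a maximal family as in Step 1. Let $\mathcal D_\epsilon$ be the union of these families. Its size is at most $4p\epsilon^{-4}\sum_l16^{-l}\le5p\epsilon^{-4}$.

Let $u$ be a unit vector with $\|u\|_T\ge\epsilon$, and choose a level $s$ with $s\le\|u\|_T<2s$. By maximality, some atom satisfies $|\langle u,v\rangle|>s^2/2\ge\epsilon\|u\|_T/4$. This proves (A.1).

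*Step 3: sparsity.* Comparing support functions in (A.1), each $z\in K$ can be written as $\theta z_0+(1-\theta)z_1$ with $\theta\in[0,1]$, $\|z_0\|_2\le\epsilon$ and $z_1\in\frac4\epsilon\operatorname{conv}(\pm\mathcal D_\epsilon\cup\{0\})$. We now use Maurey's argument. Write $z_1$ as the mean of a random element of $\frac4\epsilon(\pm\mathcal D_\epsilon\cup\{0\})$. The average of $\lceil16\epsilon^{-4}\rceil$ independent copies has mean square error at most $\epsilon^2$, so some realization $z_1'$ is within $\epsilon$ of $z_1$. Then $(1-\theta)z_1'$ satisfies (K1).

*Step 4: width.* Put $T_i=T(e_i,\cdot)$. These operators take values in a common space of dimension at most $p^2$. Conditions (T1) and (T2) say that $\sum_iT_i^*T_i\preceq I$ and $\sum_iT_iT_i^*\preceq I$. Since $w(K)=\mathbb E\|\sum_iG_iT_i\|_{\rm op}$, Lemma B.2 gives (K2). ∎

**Proof of Theorem 5.1(a).** Assume first that the design is regular in the sense of Lemma B.1. Write $x=\nabla\varphi(\xi)$ and $\tau=\nabla^2\varphi(\xi)$. If $F$ is a smooth bounded vector field with bounded divergence, integration by parts with a cutoff gives
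$$\mathbb E\operatorname{div}F(\xi)=\mathbb E\langle x,F(\xi)\rangle .$$
Taking $F=f(\nabla\varphi)e_i$ yields $\mathbb E[xf(x)]=\mathbb E[\tau\nabla f(x)]$ for smooth $f$. In particular $\mathbb E\tau=I$.

For symmetric $B$, put $Y=B\nabla\varphi$, $h=\operatorname{tr}(B\tau)$ and $q=x^TBx$. Take $F=(\operatorname{div}Y)Y-(\nabla Y)Y$. The second derivatives of $Y$ cancel in its divergence, so
$$\operatorname{div}F=h^2-\operatorname{tr}(B\tau B\tau),\qquad\langle x,F\rangle=hq-x^TB\tau Bx\le hq .$$
Both $F$ and $\operatorname{div}F$ are bounded. Since $\mathbb Eh=\mathbb Eq$, Lemma B.1(i) gives
$$\operatorname{Var}h\le\operatorname{Cov}(h,q)+2\|B\|_F^2\le\tfrac12\operatorname{Var}h+6\|B\|_F^2 .$$
Therefore
$$\operatorname{Var}(\operatorname{tr}B\tau)\le12\|B\|_F^2 . \tag{A.2}$$
Because $\tau$ is symmetric, (A.2) holds for all matrices $B$.

Define $T(u,v)=u^T(\tau-I)v/13\in L^2$. Lemma B.1(ii) gives $\mathbb E\|(\tau-I)v\|_2^2\le160\|v\|_2^2$, which implies (T1). Inequality (A.2) implies (T2). Also $\|T(u,v)\|=\|T(v,u)\|$. Since $r(f)=\mathbb E[(\tau-I)\nabla f]$ and $\tau-I$ is centered, every orthonormal basis $(v_k)$ satisfies
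$$|\langle u,r(f)\rangle|\le13\sum_k\|T(u,v_k)\|\,\operatorname{sd}\big(\langle\nabla f(x),v_k\rangle\big). \tag{A.3}$$

A general isotropic log-concave law is a weak limit of regular ones: convolve with a small Gaussian, restrict to a large ball, and restore isotropy. Along a subsequence, the $p^2\times p^2$ matrices $T^*T$ converge to some $\Gamma$. The map $T(u,v)=\Gamma^{1/2}(u\otimes v)$ inherits (T1), (T2) and the symmetry. It satisfies (A.3) for $f\in C_c^\infty$.

Any $f$ as in the theorem can be approximated in $L^2$, together with its gradient, by such functions. First multiply by a cutoff, then mollify, using that $x$ has a density. So (A.3) holds for $f$.

Finally, choose $(v_k)$ to diagonalize $\operatorname{Cov}(\nabla f)$. Then (A.3) gives $\langle u,r(f)\rangle\le13\operatorname{tr}[\operatorname{Cov}(\nabla f)^{1/2}]\,\|u\|_T$ for all $u$. Lemma A.1 completes the proof. ∎

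**Proof of Theorem 5.1(b).** The Gaussian Poincaré inequality gives $\operatorname{Var}h(x)\le\kappa^2\mathbb E\|\nabla h\|_2^2$, and in particular $\kappa\ge1$. Let $J=\nabla\Phi$, let $Z'$ be an independent copy of $Z$, and put
$$\tau=\int_0^1\mathbb E\big[J(sZ+\sqrt{1-s^2}Z')\mid Z\big]\,ds\;J(Z)^T .$$
Then $\|\tau\|_{\rm op}\le\kappa^2$. The Gaussian covariance identity [Ch09] gives $\mathbb E[xf]=\mathbb E[\tau\nabla f]$ for $f\in C^1$ with polynomially bounded gradient. Again $\mathbb E\tau=I$.

Equip the $C^1$ functions with bounded gradient with the seminorm $|h|=(\mathbb E\|\nabla h\|_2^2)^{1/2}$. The dual space is a Hilbert space. Let $T_0(u,v)$ be its element $h\mapsto\operatorname{Cov}(u^T\tau v,h(x))$. By the Poincaré inequality,
$$\sum_i\|T_0(e_i,v)\|^2\le\kappa^2\,\mathbb E\|\tau v\|_2^2\le\kappa^6\|v\|_2^2 .$$
Applying the covariance identity to the functions $x_jh(x)$ gives
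$$\operatorname{Cov}\Big(\sum_{i,j}B_{ij}\tau_{ij},h\Big)=\operatorname{Cov}(x^TBx,h)-\mathbb E\langle Bx,\tau\nabla h\rangle .$$
Since $\operatorname{Var}(x^TBx)\le4\kappa^2\|B\|_F^2$, the right side is at most $3\kappa^2\|B\|_F|h|$ in absolute value. Thus $T=T_0/(3\kappa^3)$ satisfies (T1) and (T2).

For any orthonormal basis, $\langle u,r(f)\rangle=\sum_kT_0(u,v_k)(\langle\nabla f,v_k\rangle)$. Choose the basis to diagonalize $\mathbb E[(\nabla^2f)^2]$ and apply Lemma A.1. ∎

**Proof of Corollary 5.2.** For $f=\Psi'(\langle\cdot,\beta^{\rm pop}\rangle)$, the trace in Theorem 5.1(a) equals $\|\beta^{\rm pop}\|_2\operatorname{sd}(\Psi''(t))$. With (2.1), this gives the inclusion and (i).

The function $\|\cdot\|_T$ is 1-Lipschitz, and its mean on the sphere is $w(K)/\mathbb E\|G\|_2$. Spherical concentration and a union bound over the rows of $U$ give (ii).

For (iii), the case $\beta^{\rm pop}=0$ is trivial. Otherwise take $v_1=\beta^{\rm pop}/\|\beta^{\rm pop}\|_2$ in (A.3), so that only the first term is nonzero. For unit $u$, symmetry and (A.1) give $\|T(u,v_1)\|\le\|v_1\|_T\le\epsilon$. ∎

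**Proof of Proposition 5.3.** (i) On $[-\sqrt3,\sqrt3]^p$, the function $f=x_j^3$ has $r(f)=-\frac65e_j$ and a bounded trace factor. So $K$ contains every $\pm c_0e_j$ for an absolute $c_0>0$, which gives the width bound. If a subspace with orthogonal projection $\Pi$ is within $c_0/2$ of all these points, then $\operatorname{tr}\Pi=\sum_j\|\Pi e_j\|_2^2\ge3p/4$.

(ii) Let $W$ be a $d\times d$ Wishart matrix with $n=d+1$ degrees of freedom, where $d\ge2$. Its density is proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone, so it is log-concave. For symmetric $B$, the second and third cumulants of $\operatorname{tr}(BW)$ are $2n\operatorname{tr}B^2$ and $8n\operatorname{tr}B^3$. Hence $x=(W-nI)/\sqrt{2n}$ is isotropic in the space of symmetric matrices, where $p=d(d+1)/2$.

For a unit vector $a$, the function $f=\frac12\langle x,aa^T\rangle^2$ has trace factor $1$ and $r(f)=\sqrt{2/n}\,aa^T$. Thus $\gamma aa^T\in K$, where $\gamma=\sqrt{2/n}/13$. Set $\epsilon=\gamma/4$.

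Let $u=aa^T-I/d$. For $a$ uniform on the sphere and $\|V\|_F=1$, the variable $\langle u,V\rangle$ has sub-exponential norm at most $C/d$ by the Hanson–Wright inequality. So some $a$ makes $|\langle u,V\rangle|\le C\log(2N)/d$ for all $N$ atoms. Since $\|u\|_F\le1$ and $\langle u,\gamma aa^T\rangle\ge\gamma/2$, any $\epsilon$-approximation satisfies $\|\alpha\|_1\,C\log(2N)/d\ge\gamma/4$. As $d\asymp\epsilon^{-2}$, this is the claim. ∎

**Proof of Theorem 5.4.** By Lemma B.3(i), $\Lambda(\theta)=\log\mathbb Ee^{\langle x,\theta\rangle}$ is analytic near $0$. Let $\mathsf C_m=\nabla^m\Lambda(0)$ be the cumulant tensors. Define the symmetric Appell tensors $A_m(x)$ by
$$e^{\langle x,\theta\rangle-\Lambda(\theta)}=\sum_m\frac1{m!}\langle A_m(x),\theta^{\otimes m}\rangle .$$
For $m\ge1$ and symmetric $S$, we have $\mathbb EA_m=0$ and $\partial_i\langle A_m,S\rangle=m\langle A_{m-1},S(e_i,\cdot)\rangle$. Induction with the Poincaré inequality gives
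$$\mathbb E\langle A_m,S\rangle^2\le\kappa^m(m!)^2\|S\|_F^2 .$$

Below, "bounded" means bounded in terms of $m$ and $\kappa$, as an operator between Frobenius norms. Comparing coefficients in $\mathbb E[xe^{\langle x,\theta\rangle-\Lambda}]=\nabla\Lambda$ gives $\mathsf C_{m+1}=\mathbb E[x\otimes A_m]$. By Bessel's inequality, the operator $L_m:S\mapsto\mathsf C_{m+1}(\cdot,S)$ is bounded.

Similarly, $\mathbb E[xx^Te^{\langle x,\theta\rangle-\Lambda}]=\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^T$ gives, for $m\ge1$ and symmetric $S$,
$$\mathsf C_{m+2}(\cdot,\cdot,S)=\mathbb E\big[(xx^T-I)\langle A_m,S\rangle\big]-\sum_{j=1}^{m-1}\binom mj(L_j\otimes L_{m-j})S .$$
The first term is bounded because $\operatorname{Var}(x^TBx)\le4\kappa\|B\|_F^2$. The others are tensor products of bounded operators. Taking adjoints and using symmetry, $(u,v)\mapsto\mathsf C_{m+2}(u,v,\cdot)$ satisfies (T1) and (T2) up to a bounded factor.

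Let $P$ be a polynomial of degree at most $d$. Comparing coefficients of $s$ in $\mathbb E[xe^{s\langle x,\beta\rangle}]=\nabla\Lambda(s\beta)\,\mathbb Ee^{s\langle x,\beta\rangle}$ gives the cumulant expansion (compare [Ba86])
$$r(\beta,P)=\sum_{j=2}^d\frac{\mathbb EP^{(j)}(\langle x,\beta\rangle)}{j!}\,\mathsf C_{j+1}(\cdot,\beta^{\otimes j}).$$
Apply Lemma A.1 to the normalized direct sum of the bilinear maps above, for $1\le m<d$. We obtain a compressible set $K_d$ with $r(\beta,P)\in C(P,d,\kappa)K_d$ for all $\|\beta\|_2\le1$.

Now let $|g''|\le1$. Subtracting an affine function, we may assume $g(0)=g'(0)=0$. Take $a=a(\kappa)$ from Lemma B.3(i). The derivatives $g'$ form a precompact family in the norm $\sup_t|h(t)|e^{-a|t|/2}$. By Lemma B.3(ii), for each $\delta>0$ there is a finite list of polynomials such that every $g$ has a member $P$ with $P(0)=0$ and $|g'-P'|\le\delta e^{a|t|/2}$. The list depends only on $\delta$ and $\kappa$.

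Integrating gives $|g-P|\le(2\delta/a)e^{a|t|/2}$, so $\|r(\beta,g)-r(\beta,P)\|_2\le C(\kappa)\delta$. Choose $\delta$ to make this at most $\epsilon/2$. Let $d$ be the largest degree in the list, and let $C_*\ge1$ bound the constants $C(P,d,\kappa)$. Applying (K1) to $K_d$ at accuracy $\min\{1,\epsilon/(2C_*)\}$ finishes the proof. ∎

**Proof of Theorem 5.5.** The set $\mathcal R$ is symmetric and lies in the ball of radius $2$. By spherical concentration, $\sup_{r\in\mathcal R}\|Ur\|_\infty$ differs from $w(\mathcal R)/\mathbb E\|G\|_2$ by $O(\sqrt{\log(p)/p})$ with probability tending to one. So (ii) and (iii) are equivalent.

*(ii) implies (i).* By convexity, the supremum defining $\chi$ is attained at a difference of two complementary projections. So there is a projection $\Pi$ for which $Q=\|\Pi x\|_2^2/p$ and $q=\mathbb EQ\le1$ satisfy $\mathbb E|Q-q|\ge\chi/2$. Hence $\mathbb E(q-Q)_+\ge\chi/4$.

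Take $\beta=\Pi G/(2\sqrt p)$ with $G$ independent of $x$. Given $x$, the variable $\langle x,\beta\rangle$ is $N(0,Q/4)$. Also $\langle G,\beta\rangle$ has mean $q\sqrt p/2$ and variance at most $1/2$. Gaussian integration by parts therefore gives
$$-\mathbb E\langle G,r(\beta,\sin)\rangle\ge\frac{\sqrt p}2\,\mathbb E\big[(q-Q)(e^{-Q/8}-e^{-q/8})\big]-1\ge\frac{\sqrt p}{20}\,\mathbb E(q-Q)_+^2-1 .$$
The event $\|\beta\|_2>1$ has exponentially small probability and contributes at most $C$. Thus $w(\mathcal R)\ge\chi^2\sqrt p/320-C$.

*(i) implies (ii).* For real $h$ with $|h|\le1$, the matrix $B=\mathbb E[h(xx^T-I)]$ has $\|B\|_{\rm op}\le2$. Therefore
$$\|B\|_F^2=\mathbb E[h(x^TBx-\operatorname{tr}B)]\le2p\chi . \tag{A.4}$$

We first treat the complex remainders $\rho(\beta)=\mathbb E[(x-i\beta)e^{i\langle x,\beta\rangle}]$ on a fixed ball $\|\beta\|_2\le M$. The idea is to recover $\rho(\beta)$ from a very noisy observation of $\beta$. Fix $L\ge1$ and put $s^2=L/p$. Let $E=\{\|x\|_2^2\le2p\}$, so that $\mathbb P(E^c)\le\chi$. Define
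$$k(x)=e^{s^2\|x\|_2^2/2}\mathbf 1_E\le e^L,\qquad F(b)=\mathbb E\big[k(x)(x-ib)e^{i\langle x,b\rangle}\big].$$
A Gaussian integral gives
$$\mathbb EF(\beta+sZ)=\mathbb E\big[\mathbf 1_E\,((1+s^2)x-i\beta)e^{i\langle x,\beta\rangle}\big],$$
which is within $\sqrt\chi+M\chi+s^2$ of $\rho(\beta)$. Moreover,
$$\nabla F(b)=i\,\mathbb E\big[k\,(xx^T-I)e^{i\langle x,b\rangle}\big]+b\,\mathbb E\big[k\,x^Te^{i\langle x,b\rangle}\big].$$
By (A.4) and Bessel's inequality, $\|\nabla F(b)\|_F\le e^L(2\sqrt{p\chi}+\|b\|_2)$. The Gaussian Poincaré inequality then bounds the total variance of $F(\beta+sZ)$ by $2s^2e^{2L}(4p\chi+M^2+L)$, which tends to zero. So there are positive numbers $\delta_p\to0$ with
$$\sup_{\|\beta\|_2\le M}\mathbb E\|F(\beta+sZ)-\rho(\beta)\|_2^2\le\delta_p^2 .$$

The set $A_\beta=\{b:\|F(b)-\rho(\beta)\|_2\le2\delta_p\}$ has measure at least $3/4$ under $N(\beta,s^2I)$. By Cauchy–Schwarz applied to the likelihood ratio, it has measure at least $\frac12e^{-M^2p/L}$ under $N(0,s^2I)$. Remainders more than $4\delta_p$ apart give disjoint sets. Hence the remainders have a $4\delta_p$-net of size at most $2e^{M^2p/L}$. Since $\|\rho(\beta)\|_2\le1+M$,
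$$\mathbb E\sup_{\|\beta\|_2\le M}|\langle G,\rho(\beta)\rangle|\le4\delta_p\sqrt p+C(1+M)\sqrt{1+M^2p/L}.$$
Letting $p\to\infty$ and then $L\to\infty$ shows that the left side is $o(\sqrt p)$.

Finally, fix $\delta\in(0,1)$. Multiply each admissible $g$ by a fixed smooth cutoff equal to one on $[-1/\delta,1/\delta]$, and extend periodically. The Arzelà–Ascoli and Fejér theorems give a finite list of trigonometric polynomials with $|P|,|P'|\le C$ on $\mathbb R$, such that each $g$ has a member satisfying $|g-P|,|g'-P'|\le\delta$ on $[-1/\delta,1/\delta]$. By Chebyshev's and Bessel's inequalities, $\|r(\beta,g)-r(\beta,P)\|_2\le C\delta$.

Each $r(\beta,P)$ is a fixed finite linear combination of vectors $\rho(\lambda\beta)$. Hence $\limsup w(\mathcal R)/\sqrt p\le C\delta$, and $\delta$ was arbitrary. ∎

**Proof of Theorem 5.6.** Since $\operatorname{sd}(\Psi'')\le1/2$, Corollary 5.2 holds with $\eta\le7M^2$. By (K1), there is a point $\beta'=c_\Psi\hat\beta^{\rm ols}+\sum_v\alpha_vv$ with $\|\alpha\|_1\le28M^2/\epsilon$ and $\|\beta'-\beta^{\rm pop}\|_2\le8M^2\epsilon$. This point is feasible. The normal equations give $\|\beta^{\rm ols}\|_2\le1$, so $R$ is 2-Lipschitz and $R(\beta')-R(\beta^{\rm pop})\le16M^2\epsilon$.

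Let $\bar x=\frac1m\sum_i\sigma_ix_i$, with independent random signs $\sigma_i$. Symmetrization and contraction [LT91] give, over the feasible set,
$$\mathbb E\sup|\hat R-R|\le9M^2\epsilon+4M\,\mathbb E|\langle\bar x,\hat\beta^{\rm ols}\rangle|+\frac{112M^2}\epsilon\,\mathbb E\max_{v\in\mathcal D_\epsilon}|\langle\bar x,v\rangle| .$$
The first expectation on the right is at most $2/\sqrt m$. Unit marginals of $x$ are uniformly sub-exponential, so Bernstein's inequality bounds the second by $C\epsilon^2$. Now use $R(\hat\beta^{\rm csls})\le R(\beta')+2\sup|\hat R-R|$. ∎

**Proof of Corollary 6.1.** Write $\beta=\beta^{\rm svm}$, $t=\langle x,\beta\rangle$ and $g=g(\langle x,\theta\rangle)$. The first-order condition is $\lambda\beta=\mathbb E[xf]$, where
$$f=\tfrac{1+g}2\,\mathbf 1\{t<1\}-\tfrac{1-g}2\,\mathbf 1\{t>-1\}.$$
In particular $\|\beta\|_2\le1/\lambda$.

Form $f_\epsilon$ by replacing the two indicators with linear ramps on the intervals $1-\epsilon/2\le|t|\le1$. By Lemma B.3(iii), these intervals have probability at most $C\epsilon$, whatever $\beta$ is. Hence $\|\mathbb E[x(f-f_\epsilon)]\|_2\le C\sqrt\epsilon$ and $\mathbb E\|\nabla f_\epsilon\|_2^2\le C'/\epsilon$. The gradient lies in a fixed plane, so Theorem 5.1(a) gives $r(f_\epsilon)\in C'\epsilon^{-1/2}K$.

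Because $f_\epsilon$ is nonincreasing in $t$, we have $\mathbb E\nabla f_\epsilon=-a\beta+b\theta$ with $a\ge0$ and $|b|\le L$. Also $\beta^{\rm ols}=b_0\theta+r(\theta,g)$, with $r(\theta,g)\in13LK$. Combining these relations,
$$(\lambda+a)\beta=\frac b{b_0}\beta^{\rm ols}+z+e,\qquad z\in C'\epsilon^{-1/2}K,\qquad\|e\|_2\le C\sqrt\epsilon .$$
Apply (K1) to $z$ and divide by $\lambda+a\ge\lambda$. ∎

## B Auxiliary Lemmas

Call an isotropic law *regular* if its density is $e^{-V}\mathbf 1_\Omega$, where $\Omega$ is bounded, open and convex, and $V$ is smooth and convex near $\overline\Omega$.

**Lemma B.1.** *For a regular law there is a smooth convex $\varphi$ on $\mathbb R^p$, with bounded gradient and Hessian, such that $e^{-\varphi}$ is a probability density and $x=\nabla\varphi(\xi)$ has the given law when $\xi\sim e^{-\varphi}$ [CK15, Kl14]. The matrix $\tau=\nabla^2\varphi(\xi)$ satisfies:*

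*(i) $\mathbb E\operatorname{tr}(B\tau B\tau)\le2\|B\|_F^2$ and $\operatorname{Var}(x^TBx)\le8\|B\|_F^2$ for every symmetric $B$ [Let26, Theorems 2.5 and 1.2];*

*(ii) $\mathbb E\tau^2\preceq161\,I$ [MM26].*

**Lemma B.2** ([Tr15, Theorem 4.1.1])**.** *If $T_i$ are $d_1\times d_2$ matrices with $\sum_iT_iT_i^*\preceq I$ and $\sum_iT_i^*T_i\preceq I$, then $\mathbb E\|\sum_iG_iT_i\|_{\rm op}\le\sqrt{2\log(d_1+d_2)}$.*

**Lemma B.3.** *The following facts are classical.*

*(i) If a centered $x$ has Poincaré constant at most $\kappa$, there is $a(\kappa)>0$ with $\mathbb Ee^{a|\langle x,\beta\rangle|}\le C$ for all $\|\beta\|_2\le1$ [Led01].*

*(ii) For $a>0$, polynomials are dense in the space of continuous $h$ with $h(t)e^{-a|t|}\to0$ at infinity, normed by $\sup_t|h(t)|e^{-a|t|}$ [Lu07].*

*(iii) A log-concave density on $\mathbb R$ with mean zero and variance one is at most $Ce^{-c|t|}$.*
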